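# CONVERGENCE AND FINITE-TIME BEHAVIOR OF SIMULATED ANNEALING: A SHORT PROOF BY DOMINATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated Annealing on a finite connected graph with symmetric generation weights is strongly ergodic, and converges to the least-cost configurations, under sufficiently slow logarithmic cooling. A short, self-contained proof of this theorem of Mitra, Romeo and Sangiovanni-Vincentelli is given, with their cooling constant and their rate of convergence. It rests on one observation: the *unnormalized* Boltzmann weights, when propagated by the chain, stay above the optimum vector. No estimate of the variation of the Boltzmann distributions and no general criterion for strong ergodicity is used. The same observation reduces the finite-time analysis to one scalar inequality.

## 1. Introduction

Simulated Annealing [2] searches a finite set of configurations for one of least cost. At time $m$ it proposes a random neighbor of the current configuration. It accepts an increase in cost with a probability governed by a temperature $T_m$. The basic question is how slowly the temperature must fall for the search to succeed.

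Mitra, Romeo and Sangiovanni-Vincentelli [1] studied connected configuration graphs with symmetric generation weights, and the schedule

$$T_m=\frac{\gamma}{\log(m+m_0+1)},\qquad m=0,1,2,\dots,\quad 1\le m_0<\infty. \tag{1.1}$$

Their main theorem states that the resulting Markov chain is strongly ergodic whenever $\gamma\ge rL$. Here $r$ is a radius of the graph and $L$ is the largest change of cost along an edge. The limit is a vector $e^*$ supported on the least-cost configurations. They also bound the distance from $e^*$ at finite time, and deduce the rate $O(m^{-\min(a,b)})$ with explicit exponents $a$ and $b$.

We prove the theorem and the rate under the same hypotheses, including the endpoint $\gamma=rL$. Our finite-time bound has the form of theirs, with one sum fewer and a different constant in its first term. The idea is to scale the Boltzmann weights so that they agree with $e^*$ on the least-cost configurations. The scaled vector $h(m)$ is invariant for the $m$-th transition and decreases to $e^*$. Its image under any number of transitions from time $m$ therefore lies above both $e^*$ and the image of $e^*$. When its mass is close to one, these two probability vectors must be close to each other.

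The shortest earlier proofs known to us have three steps (see [1], [3–5]). They establish weak ergodicity, show that the normalized Boltzmann distributions satisfy $\sum_m\|\pi(m+1)-\pi(m)\|<\infty$, and combine the two facts by a telescoping argument such as that of Madsen and Isaacson [6]. We keep the first step, a Doeblin argument which we take from [1]. The other two are replaced by Proposition 3.1 and a triangle inequality. Spectral methods [7, 8] and Hajek's analysis [9] give sharper results at greater length; we do not reprove those.

Monotonicity of unnormalized weights has been used before. The closest use is that of Haario and Saksman [10], who bound the sum above by a logarithm of a ratio of partition functions. Moumeni [11] studies loss of memory when the invariant measures increase. The first inequality in (3.2) below can also be read off from the identity behind annealed importance sampling [12, 13]. We have not found that inequality used as a direct proof of convergence, nor have we found the recursion of Proposition 6.1.

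## 2. Preliminaries

This section fixes the model, which is that of [1].

Let $S$ be a finite set and $c$ a nonconstant real cost function on $S$. (For constant cost, the radius $r$ of [1] is undefined.) The generation weights satisfy $g(i,j)=g(j,i)\ge0$ and $g(i,i)=0$. Configurations $i$ and $j$ are *neighbors* if $g(i,j)>0$, and the resulting graph $G$ is assumed connected. Put $g(i)=\sum_j g(i,j)$.

An *annealing schedule* is a nonincreasing sequence of positive numbers $T_m$ tending to zero. The transition matrix $P(m)$ at time $m$ is the stochastic matrix with

$$P_{ij}(m)=\frac{g(i,j)}{g(i)}\min\left[1,\;e^{-\{c(j)-c(i)\}/T_m}\right],\qquad j\ne i. \tag{2.1}$$

Write $P(m,n)=P(m)\cdots P(n-1)$, with $P(m,m)$ the identity. The state probability vector at time $n$ is $\nu(n)=\nu(0)P(0,n)$.

Let $c(*)$ be the least cost, $S^*$ the set where it is attained, and $g(*)=\sum_{i\in S^*}g(i)$. The *optimum vector* $e^*$ has entries $g(i)/g(*)$ on $S^*$ and zero elsewhere.

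Vectors are rows, except for the column of ones $\mathbf 1$. The norm is $\|x\|=\sum_i|x_i|$. Inequalities and positive parts $x^+$ are taken entrywise.

## 3. Unnormalized Weights and Their Properties

This section contains the observation on which the paper rests. Define

$$h_i(m)=\frac{g(i)}{g(*)}\,e^{-\{c(i)-c(*)\}/T_m},\qquad \epsilon(m)=\sum_{i\notin S^*}h_i(m). \tag{3.1}$$

For any annealing schedule, $h(m)$ decreases to $e^*$. Its mass is $1+\epsilon(m)$, and $\epsilon(m)\to0$.

**Proposition 3.1.** For any annealing schedule and all $m\le n$,

$$h(m)P(m,n)\ \ge\ h(n)\ \ge\ e^*, \tag{3.2}$$

and consequently

$$\|e^*P(m,n)-e^*\|\le 2\epsilon(m). \tag{3.3}$$

**Proof.** For $i\ne j$, the quantity

$$h_i(m)P_{ij}(m)=\frac{g(i,j)}{g(*)}\,e^{-\{\max(c(i),c(j))-c(*)\}/T_m}$$

is symmetric in $i$ and $j$. Hence $h(m)P(m)=h(m)\ge h(m+1)$. Multiplication by a nonnegative matrix preserves inequalities, so (3.2) follows by induction.

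Thus $e^*$ and $e^*P(m,n)$ are probability vectors lying below $h(m)P(m,n)$, which has mass $1+\epsilon(m)$. Each is at distance $\epsilon(m)$ from it, and (3.3) follows. □

## 4. Time-Inhomogeneous Markov Chains

From the general theory we need only definitions and Doeblin's splitting of a stochastic matrix (see [14]).

**Definition 4.1.** The chain is *weakly ergodic* if, for every $m$,

$$\lim_{n\to\infty}\ \sup_{\nu,\nu'}\|(\nu-\nu')P(m,n)\|=0.$$

It is *strongly ergodic with limit $e^*$* if, for every $m$,

$$\lim_{n\to\infty}\ \sup_{\nu}\|\nu P(m,n)-e^*\|=0.$$

The suprema are over probability vectors. □

**Definition 4.2.** A stochastic matrix $Q$ *has overlap* $\alpha$ if all its rows lie above a common vector $\rho\ge0$ of mass $\alpha$. It then also has every smaller nonnegative overlap. □

In this situation $R=Q-\mathbf 1\rho$ is nonnegative with row sums $1-\alpha$. So, for every vector $x$,

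$$xQ=\Big(\sum_i x_i\Big)\rho+xR,\qquad \|xR\|\le(1-\alpha)\|x\|. \tag{4.1}$$

In particular, $Q$ contracts the distance between probability vectors by the factor $1-\alpha$.

## 5. Strong Ergodicity of Simulated Annealing

We first find an overlap for $r$ consecutive transitions and then prove the main theorem.

### 5.1 Radius, Lipschitz Constant and Overlap

As in [1], the *radius* is $r=\min_i\max_{j\in S}\operatorname{dist}(i,j)$, where dist is distance in $G$ and $i$ ranges over the configurations having a neighbor of strictly higher cost. Fix a *center* $z$ attaining the minimum, and a neighbor $y$ of $z$ with $c(y)>c(z)$. With $(i,j)$ ranging over ordered pairs of neighbors, let

$$L=\max|c(j)-c(i)|,\qquad w=\min\frac{g(i,j)}{g(i)},\qquad q(m)=we^{-L/T_m}.$$

By (2.1), $P_{ij}(m)\ge q(m)$ for neighbors $i,j$. A rejected move from $z$ to $y$ leaves the chain at $z$, so

$$P_{zz}(m)\ge w\left[1-e^{-\{c(y)-c(z)\}/T_0}\right]>0. \tag{5.1}$$

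Since $q(m)$ decreases to zero, we may fix an integer $k_0\ge1$ such that $P_{zz}(m)\ge q(m)$ for $m\ge(k_0-1)r$.

**Proposition 5.1.** For $m\ge(k_0-1)r$, every entry in column $z$ of $P(m,m+r)$ is at least $q(m+r-1)^r$.

**Proof.** From any configuration, follow a shortest path to $z$ and wait there until $r$ steps have elapsed. Each step of this route has probability at least $q(m+r-1)$. □

For the schedule (1.1) with $\gamma\ge rL$, put

$$t_k=k+m_0/r,\qquad a=w^r/r^{rL/\gamma}\le1.$$

Then $q(kr-1)^r=a\,t_k^{-rL/\gamma}\ge a/t_k$ for $k\ge1$. Therefore

$$P(kr-r,kr)\ \text{ has overlap }\ a/t_k,\qquad k\ge k_0. \tag{5.2}$$

### 5.2 Strong Ergodicity

The following statement comprises Theorems 5.1 and 5.2 of [1].

**Theorem 5.1.** In the model of Section 2:

(i) For any annealing schedule, weak ergodicity implies strong ergodicity with limit $e^*$.

(ii) For the schedule (1.1) with $\gamma\ge rL$, the chain is weakly ergodic, and hence strongly ergodic with limit $e^*$.

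**Proof.** (i) For $m\le l\le n$, (3.3) gives

$$\|\nu P(m,n)-e^*\|\le\|\{\nu P(m,l)-e^*\}P(l,n)\|+2\epsilon(l).$$

By weak ergodicity, the first term on the right tends to zero as $n\to\infty$, uniformly in $\nu$. Now let $l\to\infty$.

(ii) By (4.1) and (5.2),

$$\|(\nu-\nu')P(m,n)\|\le2\prod_k(1-a/t_k),$$

where the product is over the $k\ge k_0$ with $m\le kr-r$ and $kr\le n$. It tends to zero as $n\to\infty$, because $\sum_k 1/t_k=\infty$. □

## 6. Finite-Time Behavior and Rate of Convergence

To estimate the error at finite time we follow a single number, the amount by which the state vector falls short of the weights.

### 6.1 The Deficit

Define the *deficit* $d(n)=\|\{h(n)-\nu(n)\}^+\|$. It is at most $1+\epsilon(n)$. Since $e^*$ and $\nu(n)$ have equal mass and $e^*\le h(n)$,

$$\|\nu(n)-e^*\|=2\|\{e^*-\nu(n)\}^+\|\le2d(n). \tag{6.1}$$

**Proposition 6.1.** For any annealing schedule, if $P(m,n)$ has overlap $\alpha$, then

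$$d(n)\le(1-\alpha)\,d(m)+\alpha\,\epsilon(m). \tag{6.2}$$

In particular, taking $\alpha=0$, the deficit is nonincreasing.

**Proof.** The entries of $x=h(m)-\nu(m)$ sum to $\epsilon(m)$. By (3.2) and (4.1),

$$h(n)-\nu(n)\ \le\ xP(m,n)\ \le\ \epsilon(m)\rho+x^+R.$$

The last vector is nonnegative, and its mass is the right side of (6.2). □

### 6.2 Final Results

For $j\notin S^*$ put, as in [1],

$$b(j)=\frac{c(j)-c(*)}{\gamma},\qquad \eta(j)=\frac{g(j)}{g(*)\,r^{b(j)}},\qquad b=\min_{j\notin S^*}b(j).$$

**Theorem 6.1.** For the schedule (1.1) with $\gamma\ge rL$, and integers $k\ge l\ge\max(1,k_0-1)$,

$$\|\nu(kr)-e^*\|\le\frac{D}{t_k^{a}}+\sum_{j\notin S^*}\frac{2a\,\eta(j)}{t_k^{a}}\int_{t_{l-1}}^{t_k}t^{\,a-1-b(j)}\,dt, \tag{6.3}$$

where $D=2d(lr)\,t_{l+1}^a\le2\{1+\epsilon(lr)\}\,t_{l+1}^a$.

**Proof.** Let $s>l$, and put

$$\alpha=1-(t_s/t_{s+1})^a\le a\log(1+1/t_s)\le a/t_s.$$

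By (5.2), we may apply (6.2) with this $\alpha$ to obtain

$$t_{s+1}^a\,d(sr)-t_s^a\,d(sr-r)\le(t_{s+1}^a-t_s^a)\,\epsilon(sr-r)\le a\sum_{j\notin S^*}\eta(j)\,t_{s-1}^{\,a-1-b(j)}.$$

The last step uses $t_{s+1}^a-t_s^a\le a\,t_{s-1}^{a-1}$, which holds because $a\le1$, together with (3.1) and (1.1). The exponents $a-1-b(j)$ are negative, so each power on the right is at most the corresponding integral over $[t_{s-2},t_{s-1}]$. Sum over $s=l+1,\dots,k$, and use $t_{k+1}\ge t_k$ and (6.1). □

**Proposition 6.2.** For the schedule (1.1) with $\gamma\ge rL$,

$$\|\nu(kr)-e^*\|=O\big(k^{-\min(a,b)}\big). \tag{6.4}$$

**Proof.** Fix $l$. Each integrand in (6.3) is $O(t^{a-1-b})$, which gives (6.4) when $a\ne b$. The case $a=b$ is covered by Proposition A.2 in the Appendix. □

### 6.3 Discussion

When $a\ne b(j)$, the $j$-th summand in (6.3) equals

$$\frac{2a\,\eta(j)}{a-b(j)}\left[\frac1{t_k^{\,b(j)}}-\frac{t_{l-1}^{\,a-b(j)}}{t_k^{\,a}}\right].$$

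This is the summand in the middle term of [1, (6.14)], with $l$ in place of the index $l_0$ used there. The third term of that bound is absent here. Our constant $D$ differs from the one in [1], and we do not claim that it is always smaller. The index $l_0$ depends on the time after which the normalized Boltzmann probabilities become monotone, whereas $l$ is subject to no such restriction.

The rate (6.4) is stated in [1] without exception, but the estimate displayed there is derived for $a\ne b(j)$. When $a=b$, (6.3) by itself leaves a factor $\log k$. The Appendix removes this factor; it is not needed for either theorem. It also shows that the error is $O(k^{-b})$ whenever $\gamma>rL$, in agreement with the continuous-time asymptotics of Chiang and Chow [15].

## 7. Concluding Remarks

Once loss of memory is known, convergence of Simulated Annealing follows from the single relation $h(m)P(m)\ge h(m+1)$. The same relation shows that the deficit is bounded by a running average of its initial value and the excess masses $\epsilon(m)$.

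Two features of the argument may be useful elsewhere:

1. Symmetry of the weights enters Propositions 3.1 and 6.1 only through that relation. Both propositions hold for any stochastic matrices that satisfy it, reversible or not.
2. Any better overlap estimate for a particular cost function can be inserted directly into (6.2).

## Appendix. The Case of Equal Exponents

Throughout, the schedule is (1.1). We show that the overlap is in fact large enough to rule out the logarithm. The first step is a standard induction, of the kind used by Chung [16].

**Proposition A.1.** Suppose that, for some integer $N\ge1$ and some $a'>b$, the matrix $P(m,m+N)$ has overlap $a'N/m$ for all large $m$. Then $d(m)=O(m^{-b})$.

**Proof.** Choose $C$ with $\epsilon(kN)\le Ck^{-b}$ for $k\ge1$. Fix a large $k_1$, and choose $M$ so large that $d(k_1N)\le Mk_1^{-b}$ and $a'(M-C)\ge bM$. If $d(kN)\le Mk^{-b}$ for some $k\ge k_1$, then (6.2) gives

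$$d(kN+N)\le k^{-b}\{M-a'(M-C)/k\}\le Mk^{-b}(1-b/k)\le M(k+1)^{-b}.$$

Induction and the monotonicity of $d$ finish the proof. □

**Proposition A.2.** If $\gamma>rL$, or if $\gamma=rL$ and $a=b$, then $\|\nu(m)-e^*\|=O(m^{-b})$.

**Proof.** If $\gamma>rL$, Proposition 5.1 gives an overlap of order $m^{-rL/\gamma}$. Proposition A.1 then applies with $N=r$ and any $a'>b$.

Now let $\gamma=rL$ and $b=a=w^r/r$. Write $u$ for the unit vector at $z$, and take $m$ large.

*Case $r\ge2$.* Put $q=q(m+r)$ and $v=uP(m+r)$. We claim that each row $i$ of $P(m,m+r+1)$ lies above $\{1-o(1)\}q^r(u+v)$.

Let $p$ be the probability, at time $m$, of the first step of the route from $i$ in Proposition 5.1. The paths that begin with this whole route contribute at least $pq^{r-1}v$ to row $i$. As $m\to\infty$ there are two possibilities.

- If $p$ stays bounded away from zero, this contribution proves the claim, since $q\to0$ and, by (5.1), $v$ lies above a fixed positive multiple of $u$.
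- If $p\to0$, the contribution is still at least $q^rv$. The paths that take a different first step, and then follow the route from their new position, add at least $(1-p)q^ru$.

The overlap is therefore $\{2-o(1)\}w^r/m$. Since $2w^r/(r+1)>w^r/r=b$, Proposition A.1 applies with $N=r+1$.

*Case $r=1$.* Here $b=w$, $q(m)=w/(m+m_0+1)$, and $z$ is a neighbor of every other configuration. Write

$$P(m)=q(m)\mathbf 1u+R(m),\qquad R(m)\ge0.$$

Below, $\kappa$ denotes various positive constants independent of $m$.

Call $i\ne z$ *tight* if $c(z)-c(i)=L$ and $g(i,z)=wg(i)$. Tight configurations have least cost, and satisfy $P_{iz}(m)=q(m)$. Every other $i$, including $z$, satisfies $R_{iz}(m)\ge\kappa P_{iz}(m)$. Let $B$ be the union of those components of $G-z$ that contain only tight configurations.

From each $i\notin B$ there is a path to $z$, avoiding $B$, whose weight under $R(m),R(m+1),\dots$ is at least $\kappa/m$. If $i$ is not tight, take one step. If $i$ is tight, move through tight configurations to a non-tight $j\ne z$, and then to $z$. Since $j$ has a tight neighbor, $c(*)\le c(j)\le c(*)+L=c(z)$, so the total climb is $L$, as required. By waiting at $z$, we may give all these paths length $|S|$.

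To deal with $B$, let $\Pi$ be the stochastic matrix that redistributes the mass in $B$ in proportion to $g(\cdot)$ and leaves the other configurations fixed. A vector is fixed by $\Pi$ exactly when it is proportional to $g(\cdot)$ on $B$. Both $e^*$ and $h(m)$ have this property. The matrix $P(m)$ preserves it, because $B$ is entered only from $z$ and, for $j\in B$,

$$P_{zj}(m)=\frac{w\,g(j)}{g(z)},\qquad \sum_{i\in B}g(i)P_{ij}(m)=g(j)\sum_{i\in B}P_{ji}(m)=\{1-q(m)\}\,g(j).$$

By (4.1) and (5.2), changing $\nu(0)$ changes $\nu(m)$ by $O(m^{-w})=O(m^{-b})$. We may therefore assume $\nu(0)=e^*$. Replacing every $P(m)$ by

$$P(m)\Pi=q(m)\mathbf 1u+R(m)\Pi$$

then affects neither $\nu(m)$ nor the invariance of $h(m)$. So Propositions 6.1 and A.1 may be applied to the new matrices.

Choose $o\in B$, or $o=z$ if $B$ is empty. Then $(R(m)\Pi)_{io}\ge\kappa$ for all $i\in B\cup\{z\}$. Let $N=|S|+1$. Together with the paths found above, this shows that every entry in column $o$ of

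$$R(m)\Pi\cdots R(m+N-1)\Pi$$

is at least $\kappa/m$.

This matrix is one term in the expansion of $P(m)\Pi\cdots P(m+N-1)\Pi$. Every other term is nonnegative and has identical rows, since it contains a factor $\mathbf 1u$ and all factors have constant row sums. These other terms have total row sum

$$1-\prod_{n=m}^{m+N-1}\{1-q(n)\}=\frac{Nw+o(1)}{m}.$$

The product thus has overlap $\{Nw+\kappa+o(1)\}/m$, and Proposition A.1 applies with some $a'>w=b$.

In each case (6.1) completes the proof. □
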